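# Memory Requirements of Evolving Gaussian Process Models that Delete the Oldest Data Point

Claude

*Autonomous unpublished manuscript*

**Summary**

Gaussian process models that are learned online usually store at most $M$ data points and often make room by deleting the oldest one. Predictive controllers built on such models come with stability guarantees in terms of the prediction error. This leaves open how large $M$ must be for that error to become small. We study this question for the squared exponential kernel on the unit ball of $\mathbb R^d$, noise-free data, and a fixed target of norm at most one in the kernel's Hilbert space. We take the worst case over regressor sequences and initial data. For a fixed root mean square error $\varepsilon$ and $d\to\infty$, the required memory grows like a power of $d$. We show that its exponent is
$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0)$$
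for every value of the noise hyperparameter. The lower bound is a periodic sequence on which the model errs, and is updated, at every step. In contrast, deleting the best predicted point needs $O(\varepsilon^{-2})$ points in every dimension, for a fixed noise hyperparameter. We also realize the sequence as a closed-loop oscillation of an input-to-state stable predictive controller for a constructed state-space plant.

## 1 Introduction

Gaussian processes (GPs) are widely used as prediction models in model predictive control (MPC) [2]. Their computational cost grows with the training data set, so online learning needs rules for adding and removing data. Maiworm et al [1] add a point when its prediction error or variance exceeds a threshold, and delete the oldest point when more than $M$ are stored. They also mention deleting the point that the current posterior predicts best, but set this aside because of its cost. Their main guarantee is input-to-state stability (ISS) with respect to the prediction error. To turn it into a guarantee in terms of design parameters, one has to know how that error depends on $M$.

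Deleting the oldest point is common. It underlies sliding-window kernel recursive least squares [3] and sliding-window GP filters [4], and it is used in recent GP-based control by Dai et al [5]. The error bounds in [4, 5] are upper bounds. Without deletion, the total squared error on exact data is bounded independently of the dimension, by an identity of Zhdanov and Kalnishkan [6]. One might therefore expect a window of length $M$ to give a mean square error of order $1/M$.

Known lower bounds address other situations. Dekel et al [7] limit what any kernel classifier can achieve with $M$ stored examples. The analogous argument for regression gives only the order $1/M$ (Remark 2). Ghorbani et al [8] and Donhauser et al [9] show that kernel regression with polynomially many independent samples captures only low-degree polynomials. That obstruction concerns targets whose norm grows with $d$. Closest in spirit is the work of Schneider and Vodrahalli [10], who show that mean-based algorithms on a sliding window have constant regret per round, whereas restarts do not. Their adversary changes the rewards over time. Here the target is fixed and the labels are exact.

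Our construction draws on two classical ideas. The first is to make an orthogonal polynomial large by placing point masses at the zeros of a comparison polynomial. It goes back to Rakhmanov [11] and appears in the work of Aptekarev et al [12] on Steklov's problem. There the measure can be chosen freely, whereas ours must be generated by the squared exponential kernel in about $M^{1/k}$ dimensions. To achieve this we use the second idea, the random thin additive bases of Erdős and Tetali [13].

The contributions are:

- For every $k\ge3$ and $\delta>0$, all large $d$, and every $M\le d^{k-\delta}$, an example in which the window errs by more than $c_*^k/\sqrt{k!}$ at every step. Here $c_*>0$ is absolute. This is the main result.
- Complementary upper bounds, obtained with standard tools. They show that the resulting memory exponent is asymptotically exact, including the constant 2, and that the deletion rule set aside in [1] avoids any dependence on $d$.
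- A closed-loop realization in which the value function test of [1] accepts every update.

Section 2 states the problem, and Section 3 gives the upper bounds. The lower bound is established in Section 4 and transferred to MPC in Section 5. Section 6 concludes. Two technical lemmas are proved in the appendix.

*Notation.* The Euclidean unit ball of $\mathbb R^d$ is $\mathcal B$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The constant $C_k$ may depend on $k$. Convolution on $\mathbb Z$ is written $*$, and $|\nu|$ is the sum of a nonnegative sequence $\nu$. Inequalities between sequences hold entrywise. For a polynomial, $\|Q\|_2$ is the Euclidean norm of its coefficients. The coefficient sequence of $(1-z)^{-a}$, extended by zero to negative indices, is $g_a$. Thus $g_a*g_{a'}=g_{a+a'}$. For $0<a\le1$, the sequence $g_a$ is nonincreasing on $x\ge0$, and the product formula for binomial coefficients gives
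$$a(x+1)^{a-1}\le g_a(x)\le(x+1)^{a-1},\qquad (X+1)^a\le\sum_{x=0}^Xg_a(x)\le(e\max\{X,1\})^a. \tag{1}$$

## 2 Problem Formulation

We consider exact observations $f(w_t)$ at regressors $w_t\in\mathcal B$. The GP has zero prior mean, noise hyperparameter $\sigma^2>0$, and covariance function
$$\kappa(w,w')=\exp(-\|w-w'\|^2/2).$$
Its reproducing kernel Hilbert space $\mathcal H$ has the orthonormal basis $w^ae^{-\|w\|^2/2}/\sqrt{a!}$, where $a$ runs over all multi-indices [14]. We assume $\|f\|_{\mathcal H}\le1$.

For a data set $\mathcal D$, which may contain repetitions, $\hat f(w|\mathcal D)$ and $v(w|\mathcal D)$ denote the posterior mean and variance of the latent function. The prediction error is $e_t=f(w_t)-\hat f(w_t|\mathcal D_t)$. The data are handled as in [1], with thresholds $\bar e\ge0$ and $\bar v\in[0,\infty]$.

**Rule 1 (Data update).** If $|e_t|>\bar e$ or $v(w_t|\mathcal D_t)>\bar v$, insert $(w_t,f(w_t))$. If there are now $M+1$ points, delete one according to a fixed choice between:

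- **(O)** the oldest point;
- **(B)** a best predicted point, i.e., one with the smallest absolute residual under the posterior of all $M+1$ points.

**Definition 1 (Required memory).** For a given deletion rule, let
$$\mathcal E(M,d)^2=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}e_t^2 .$$
The supremum is over all $\|f\|_{\mathcal H}\le1$, all sequences in $\mathcal B$, and all initial sets of at most $M$ exact samples in $\mathcal B$. The required memory $M^*(d,\varepsilon)$ is the least $M\ge1$ with $\mathcal E(M,d)\le\varepsilon$.

**Remark 1.** The scheme in [1] also rejects an update that increases the MPC value function. This test is not part of Definition 1, and our upper bounds concern Rule 1 alone. Section 5 shows that the test does not remove the lower bound.

## 3 Gaussian Processes with Limited Memory

### 3.1 Basics

Let $\mathcal D$ have regressors $w_i$, label vector $\mathbf y$, and Gram matrix $G$. Define
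$$\alpha=(G+\sigma^2I)^{-1}\mathbf y,\qquad \Psi(\mathcal D)=\mathbf y^{\mathsf T}\alpha .$$
The residual vector is $\mathbf y-G\alpha=\sigma^2\alpha$. Since $\|f\|_{\mathcal H}\le1$ implies $\mathbf y\mathbf y^{\mathsf T}\preceq G$, we have
$$\|\hat f\|_{\mathcal H}^2+\sigma^2\|\alpha\|^2=\Psi(\mathcal D)\le1. \tag{2}$$
Suppose a point with prediction error $e$ and variance $v$ is inserted. Block inversion shows that its entry in the new vector $\alpha$ is $e/(v+\sigma^2)$ and that
$$\Psi\ \text{increases by}\ e^2/(v+\sigma^2), \tag{3}$$
see [6]. Finally, $\hat f(w|\mathcal D)=\sum_ia_if(w_i)$, where $a$ minimizes
$$\Big\|\kappa(w,\cdot)-\sum_ia_i\kappa(w_i,\cdot)\Big\|_{\mathcal H}^2+\sigma^2\|a\|^2. \tag{4}$$
The minimum is $v(w|\mathcal D)$. By the Cauchy–Schwarz inequality, $e_t^2\le v(w_t|\mathcal D_t)$.

### 3.2 Deleting the Oldest Point

We use the information gain argument of Srinivas et al [15], with a low-rank splitting as in Vakili et al [16].

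**Lemma 1 (Average variance).** Let $w_1,\dots,w_j\in\mathcal B$, and let $v_i$ be the posterior variance at $w_i$ given its predecessors. For every integer $r\ge0$,
$$\frac1j\sum_{i=1}^jv_i\le2\max\{1,\sigma\}\sqrt{\frac1j\binom{d+r}r}+\frac2{(r+1)!}.$$

*Proof.* Replacing $\sigma$ by $\tau=\max\{1,\sigma\}$ can only increase the variances. Since $v_i\le1$,
$$\sum_iv_i\le2\tau^2\sum_i\log(1+v_i/\tau^2)=2\tau^2\log\det(I+G/\tau^2).$$
Split the expansion of $e^{\langle w,w'\rangle}$ after degree $r$. This writes $G=G_1+G_2$ with positive semidefinite terms satisfying
$$\operatorname{rank}G_1\le\binom{d+r}r,\qquad \operatorname{tr}G_1\le j,\qquad \operatorname{tr}G_2\le \frac j{(r+1)!}.$$
Concavity of $\log\det$ and $\log(1+x)\le\sqrt x$ bound the logarithm by $\tau^{-1}\sqrt{j\operatorname{rank}G_1}+\tau^{-2}\operatorname{tr}G_2$. ∎

**Proposition 1 (Upper bound for (O)).** For every integer $r\ge0$, deletion rule (O) satisfies
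$$\mathcal E(M,d)^2\le\bar e^2+2\max\{1,\sigma\}\sqrt{\frac1M\binom{d+r}r}+\frac2{(r+1)!}.$$

*Proof.* Steps without insertion have $|e_t|\le\bar e$. Divide the insertions into consecutive groups of $M$. At each insertion, the earlier members of its group are still stored. Additional data only reduce the variance, so Lemma 1 bounds the mean of $e_t^2$ over each group. An incomplete last group does not affect the limit. ∎

### 3.3 Deleting the Best Predicted Point

Because the residuals are $\sigma^2\alpha$, rule (B) needs only two additional triangular solves with the Cholesky factor. Pruning by the smallest $|\alpha_i|$ is known from least squares support vector machines [17]. The following accounting of insertions against deletions is similar to that in Zhang's forward-backward method [18].

**Proposition 2 (Upper bound for (B)).** With deletion rule (B), for all $d$ and $T$,
$$\sum_{t<T}e_t^2\le1+\sigma^2+T\Big(\bar e^2+\frac{(1+\sigma^2)^2}{\sigma^2M}\Big).$$
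In particular, $M^*(d,\varepsilon)\le\lceil2(1+\sigma^2)^2/(\sigma^2\varepsilon^2)\rceil$ if $\bar e\le\varepsilon/2$.

*Proof.* By (3), an insertion increases $\Psi$ by at least $e_t^2/(1+\sigma^2)$. By (2), the deleted point has $\alpha_i^2\le1/(\sigma^2M)$. Reading (3) backwards, its deletion decreases $\Psi$ by at most $(1+\sigma^2)\alpha_i^2$. Sum these changes, use $0\le\Psi\le1$, and add $\bar e^2$ for each step without insertion. ∎

**Remark 2 (Other deletion rules).** For $d\ge2M+2$, no deterministic rule improves on the order $1/M$. This follows from a pigeonhole argument as in [7]. Take
$$f(w)=(2M+2)^{-1/2}\sum_{i\le2M+2}(-1)^iw^{(i)}e^{-\|w\|^2/2},$$
where $w^{(i)}$ is the $i$th coordinate, and use only the first $2M+2$ coordinate vectors as regressors. At every step, two unstored ones have opposite labels and, by symmetry, equal predictions. Presenting the worse one gives $e_t^2\ge1/(6M+6)$.

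## 4 Lower Bound on the Memory

Throughout this section the target is the unit-norm function
$$f(w)=w^{(1)}e^{-\|w\|^2/2}. \tag{5}$$
The regressors will follow a rotation, so that the sliding-window GP acts on the labels as a fixed linear filter. The labels will be small and alternate in sign. We choose the rotation so that the filter strongly amplifies this alternating signal.

### 4.1 Regressor Sequence

For integers $k\ge3$ and $K\ge1$, let
$$\beta=\frac1{2k+2},\qquad n=kK,\qquad m=2n+1,\qquad q=\exp\frac{2\pi\mathrm i}{m+1/4}.$$
The number $q$ is a primitive root of unity of order $4m+1$. For a nonnegative weight $\nu$ on $\{0,\dots,K\}$, let $\nu_\pm$ be its image under $x\mapsto\pm(K-x)$. We call $\nu$ *admissible* if

- **(A1)** $|\nu|\le2$;
- **(A2)** $(\nu_++\nu_-)^{*k}(l)\ge c_0K^{-k\beta}j^{k\beta-1}$ for $|l|\le n$, where $j=n+1-|l|$;
- **(A3)** $\nu^{*(k+1)}*g_{1/2}\le2K^{-1/2}$ and $\nu^{*(2k+2)}\le2/K$.

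**Lemma 2 (Admissible weights).** There is an absolute $c_0>0$ with the following properties.

(a) An admissible weight exists for all $k\ge3$ and $K\ge1$.

(b) For fixed $k\ge3$ and $\delta>0$ and all sufficiently large $K$, there is an admissible weight with at most $K^{1/k+\delta}$ nonzero entries.

The proof is in Appendix B. Let $\nu$ be admissible with support $\mathcal S$. For parameters $0<h\le1/8$ and $0<b\le1/2$, define
$$\omega_t=\Big(b(-1)^t,\ \big(\sqrt{2h\nu(x)}\,q^{(K-x)t}\big)_{x\in\mathcal S}\Big)\in\mathbb R\times\mathbb C^{\mathcal S},\qquad t\in\mathbb Z. \tag{6}$$
This is a periodic orbit $\omega_{t+1}=U\omega_t$ of an orthogonal matrix $U$ in real dimension $1+2\#\mathcal S$. Its squared norm is $\varrho=b^2+2h|\nu|\le1$.

Expanding the exponential in $\kappa(\omega_t,\omega_0)=e^{-\varrho}e^{\langle\omega_t,\omega_0\rangle}$ gives
$$\kappa(\omega_t,\omega_{t'})=\int z^{t-t'}\,d\mu(z).$$
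Here $\mu$ is the law of $(-1)^Aq^X$, where $A$ is Poisson with mean $b^2$ and $X$ is an independent integer variable with law
$$\mu_0=e^{-2h|\nu|}\sum_{a,a'\ge0}\frac{h^{a+a'}}{a!\,a'!}\,\nu_+^{*a}*\nu_-^{*a'}. \tag{7}$$

Suppose for now that the noise hyperparameter is $s^2>0$. Let $\Phi_j$ be the monic polynomial of degree $j$ that minimizes
$$\|Q\|_s^2=\int|Q|^2d\mu+s^2\|Q\|_2^2 .$$
By (4), the GP trained on $\omega_{t-j},\dots,\omega_{t-1}$ weights the labels with the coefficients of $z^j-\Phi_j(z)$. Since $f(\omega_t)=be^{-\varrho/2}(-1)^t$, its error at $\omega_t$ is $(-1)^tE_j$, where
$$E_j=be^{-\varrho/2}(-1)^j\Phi_j(-1).$$

The $\Phi_j$ are orthogonal polynomials for a symmetric measure of full support on the unit circle. They satisfy the Szegő recursion $\Phi_{j+1}(z)=z\Phi_j(z)-\gamma_jz^j\Phi_j(1/z)$ with $\gamma_j\in(-1,1)$ [19, Section 1.5]. Evaluation at $-1$ gives $E_{j+1}=(1+(-1)^j\gamma_j)E_j$. Hence
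$$0<E_{j+1}<2E_j\qquad(j\ge0). \tag{8}$$

### 4.2 Comparison Polynomial

We compare $\Phi_m$ with the monic polynomial
$$P(z)=\prod_{|l|\le n}(z-q^l).$$

**Lemma 3 (Estimates for $P$).** The following hold with absolute constants.

- **(P1)** $\|P\|_2^2\le C_1$ and $\max_{|z|=1}|P(z)|=|P(-1)|\asymp m^{1/4}$.
- **(P2)** $|P(q^{n+j})|^2\le C(m/j)^{1/2}$ for $1\le j\le3m/4$.
- **(P3)** $|(1+q^l)P'(q^l)|^2\ge c\,m^{1/2}j^{3/2}$ for $|l|\le n$, where $j=n+1-|l|$.

The proof is in Appendix A. All terms of total degree at most $k$ in (7) place their mass on zeros of $P$. Condition (A2) makes this mass large enough, and (A3) controls the mass placed elsewhere. Together they force $\Phi_m(-1)$ to be close to $P(-1)$.

**Proposition 3 (Error for a small noise hyperparameter).** There are absolute constants $h\in(0,1/8]$ and $C_2\ge1$ such that the following holds with
$$\rho_k=C_2\sqrt k\,k!\,h^{-k},\qquad s_k^2=\frac1{12C_1\rho_k},\qquad b^2=\frac1{12\rho_k|P(-1)|^2}.$$
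For every admissible $\nu$ and every $0<s\le s_k$, we have $E_m\ge1/(12\sqrt{\rho_k})$.

*Proof.* We first derive two estimates whose constants do not depend on $h\le1/8$ or $b\le1/2$.

*Mass on the zeros.* The terms with $a+a'=k$ in (7) give
$$\mu(\{q^l\})\ge e^{-1}\frac{h^k}{k!}(\nu_++\nu_-)^{*k}(l).$$
From (A2), (P3), and $k\beta=1/2-\beta$ we obtain
$$\sum_{|l|\le n}\frac1{\mu(\{q^l\})\,|(1+q^l)P'(q^l)|^2}\le\frac{Ck!}{h^k}\,\frac{K^{1/2-\beta}}{m^{1/2}}\sum_{j=1}^{n+1}j^{\beta-1}\le\rho_k. \tag{9}$$
The last step fixes $C_2$. It uses $m\ge2kK$ and $\sum_{j\le n+1}j^{\beta-1}\le(n+1)^\beta/\beta\le CkK^\beta$.

*Mass off the zeros.* By symmetry,
$$J:=\sum_l\mu_0(l)|P(q^l)|^2=2\sum_{l>n}\mu_0(l)|P(q^l)|^2 .$$
Terms of (7) with $a\le k$ put no mass on $l>n$. For the other terms we use
$$e^{-2h|\nu|}\sum_{a\ge r,\ a'\ge0}\frac{h^{a+a'}}{a!\,a'!}|\nu|^{a-r+a'}\le\frac{h^r}{r!}. \tag{10}$$

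If $k+1\le a\le2k+1$, only indices with $l-n\le(k+1)K\le3m/4$ occur. For these, (P2) and (1) give
$$\mathbf 1_{l>n}|P(q^l)|^2\le Cm^{1/2}g_{1/2}(l-n-1).$$
Fix all summands of the convolution except $k+1$ of those from $\nu_+$. The sum over these $k+1$ is at most $Cm^{1/2}$ times an entry of $\nu^{*(k+1)}*g_{1/2}$. By (A3), this is at most $C\sqrt k$.

If $a\ge2k+2$, fix all summands except $2k+2$ of those from $\nu_+$. Then $l$ ranges over at most $(2k+2)K+1\le4m+1$ consecutive integers. By (A3) and Parseval's identity on the $(4m+1)$th roots of unity, the sum is at most $(2/K)(4m+1)\|P\|_2^2\le Ck$.

Applying (10) with $r=k+1$ and $r=2k+2$ yields
$$J\le C\sqrt k\,\frac{h^{k+1}}{(k+1)!}+Ck\,\frac{h^{2k+2}}{(2k+2)!}\le C\sqrt k\,\frac{h^{k+1}}{(k+1)!}.$$
Thus $J\rho_k\le Ch$. We fix the absolute constant $h$ so that $J\rho_k\le1/12$.

*Comparison.* Since $|P(-1)|\ge1$, the stated $b$ is at most $1/2$. By minimality of $\Phi_m$, (P1), and $\Pr(A\ge1)\le b^2$,
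$$\|\Phi_m\|_s^2\le\|P\|_s^2\le J+b^2|P(-1)|^2+C_1s^2\le\frac1{4\rho_k}.$$
The polynomial $\Phi_m-P$ has degree below $m$. Lagrange interpolation at the zeros of $P$ gives
$$\frac{\Phi_m(-1)}{P(-1)}-1=-\sum_{|l|\le n}\frac{\Phi_m(q^l)}{(1+q^l)P'(q^l)}.$$
By the Cauchy–Schwarz inequality and (9), the right side has modulus at most $\|\Phi_m\|_s\sqrt{\rho_k}\le1/2$. Therefore $E_m\ge e^{-1/2}b|P(-1)|/2\ge1/(12\sqrt{\rho_k})$. ∎

### 4.3 Resulting Memory Requirement

We now allow every window length and every noise hyperparameter. A periodic sequence $(w_t)_{t\in\mathbb Z}$ in $\mathcal B$ is called *$(M,\varepsilon)$-persistent* if, for the target (5) and every $t$, the GP trained on $w_{t-M},\dots,w_{t-1}$ has an error of modulus greater than $\varepsilon$ at $w_t$.

Suppose $\bar e\le\varepsilon$ and $\mathcal D_0$ consists of the samples at $w_{-M},\dots,w_{-1}$. By induction, Rule 1 with deletion (O) then inserts every point of such a sequence, for any $\bar v$. Hence $|e_t|>\varepsilon$ for all $t\ge0$.

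**Theorem 1 (Persistent prediction error).** There are absolute constants $c_1,c_*\in(0,1)$ such that the following hold for every $\sigma>0$.

(a) For all $M\ge1$ and $d\ge M+4$, there is an $(M,c_1)$-persistent sequence.

(b) Let $k\ge3$, $0<\delta\le1$, and $\varepsilon_k=c_*^k/\sqrt{k!}$. For all $d\ge d_0(k,\delta,\sigma)$ and every $1\le M\le d^{k-\delta}$, there is an $(M,\varepsilon_k)$-persistent sequence.

*Proof.* Let $R=\lceil\sigma^2/s_k^2\rceil$, and let $K$ be the least positive integer with $2kK\ge\lfloor M/R\rfloor$. Take (6) with the parameters of Proposition 3 and repeat each point $R$ times:
$$w_t=\omega_{\lfloor t/R\rfloor}. \tag{11}$$
Unused coordinates are set to zero. A complete block of $R$ copies acts as one sample with noise hyperparameter $s^2=\sigma^2/R\le s_k^2$.

The window at time $t$ consists of $i<R$ copies of the current point, the preceding $j$ complete blocks, and $i'<R$ copies of the point before those blocks. We have $j\in\{\lfloor M/R\rfloor-1,\lfloor M/R\rfloor\}$, and therefore
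$$j+1\le m\le j+2k+1. \tag{12}$$

First omit the $i$ copies of the current point. By the rank-one conditioning formula, the error depends monotonically on the number $i'\in[0,R]$ of oldest copies. Up to a common sign, its values at $i'=0$ and $i'=R$ are $E_j$ and $E_{j+1}$. By (8) and (12), its modulus is at least $2^{-2k-1}E_m$.

Let $v$ be the posterior variance at $w_t$ at this stage. Restoring the $i$ copies divides the error by $1+iv/\sigma^2$. Since $i\le R-1<\sigma^2/s_k^2$, we obtain
$$|e_t|\ge\frac{2^{-2k-1}}{12\sqrt{\rho_k}\,(1+12C_1\rho_kv)}. \tag{13}$$

For (a), take $k=3$, use Lemma 2(a), and bound $v$ by one. Then (13) is an absolute constant. The dimension is at most $2\lceil M/6\rceil+3\le M+4$.

For (b), first let $M$, and hence $K$, be large in terms of $k,\delta,\sigma$. Lemma 2(b), applied with $\delta/k^2$, gives an orbit in dimension
$$d'\le1+2K^{1/k+\delta/k^2}.$$
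Since $(k-1)(1/k+\delta/k^2)<1$, we have $\binom{d'+k-1}{k-1}=o(K)$, whereas $j\ge2k(K-1)$ by (12).

Along (6), the variance given a number of consecutive predecessors is nonincreasing in that number. Lemma 1, with $r=k-1$ and noise $s\le1$, thus gives $v\le3/k!$ for large $K$. Inserting this and the definition of $\rho_k$ into (13) yields $|e_t|>c_*^k/\sqrt{k!}$ for a sufficiently small absolute $c_*$.

Finally, $K\le M\le d^{k-\delta}$ gives $d'\le1+2d^{1-\delta^2/k^2}\le d$ for large $d$. The finitely many smaller values of $M$ are covered by (a), after choosing $c_*\le c_1$ and increasing $d_0$. ∎

**Corollary 1 (Memory exponent).** Consider deletion rule (O) with any $\sigma>0$, any $\bar v$, and $\bar e\le\varepsilon/2$. Both
$$\liminf_{d\to\infty}\frac{\log M^*(d,\varepsilon)}{\log d}\qquad\text{and}\qquad\limsup_{d\to\infty}\frac{\log M^*(d,\varepsilon)}{\log d}$$
equal $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

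*Proof.* Let $k_-$ be the largest $k\ge3$ with $\varepsilon_k\ge\varepsilon$, which exists for small $\varepsilon$. Theorem 1(b) excludes every $M\le d^{k_--\delta}$ for large $d$. As $\delta$ is arbitrary, the lower limit is at least $k_-$.

Let $k_+$ be the least $k$ with $(k+1)!\ge4/\varepsilon^2$. By Proposition 1, any
$$M\ge64\max\{1,\sigma^2\}\,\varepsilon^{-4}\binom{d+k_+}{k_+}$$
suffices. The upper limit is therefore at most $k_+$. Stirling's formula gives $k_\pm\log k_\pm\sim2\log(1/\varepsilon)$, which proves the claim. ∎

**Remark 3 (Initial data).** The example starts with a full memory, as does the limited-memory experiment in [1]. If $\bar v=0$, every point is inserted, and any initial set leads to the same errors after $M$ steps. With the error trigger alone, the initial data matter. From an empty set, (2) and (3) show that a memory larger than $(1+\sigma^2)/\bar e^2$ never fills.

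## 5 Gaussian Process Based Model Predictive Control

So far the regressors were prescribed. We now construct a plant in which the prediction errors themselves keep the sequence running. We use a physical state vector, a case included in the generalization remark of [1].

### 5.1 Plant and Optimal Control Problem

Take $d$, $M$, $\varepsilon_k$, and the sequence (11) from Theorem 1(b). The state is $\mathbf x=(y,\zeta)$ with $\zeta=(\zeta^1,\dots,\zeta^R)\in(\mathbb R^d)^R$. The plant is
$$y_{t+1}=u_t+f(\zeta^1_t),\qquad\zeta_{t+1}=\psi(y_t)\,(\zeta^2_t,\dots,\zeta^R_t,U\zeta^1_t), \tag{14}$$
where $\psi(y)=\min\{1,|y|/\varepsilon_k\}$ and $f$ is given by (5). The constraint sets are $\mathcal U=[-1,1]$ and $\mathcal X=[-2,2]\times\mathcal B^R$. The set $\mathcal X$ is invariant under all inputs in $\mathcal U$.

Everything except $f$ is known to the controller. The GP has regressor $\zeta_t^1$ and label $y_{t+1}-u_t$. The prediction model is (14) with $f$ replaced by $\hat f(\cdot|\mathcal D_t)$.

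As in [1], the controller minimizes $\sum_{i<N}\ell(\hat{\mathbf x}_i)+\lambda V_{\rm f}(\hat{\mathbf x}_N)$ subject to the model and the constraints. We allow any $N\ge2$ and $\lambda\ge1$, and choose
$$\ell(\mathbf x)=\|\mathbf x\|^2,\qquad V_{\rm f}(\mathbf x)=\|\mathbf x\|^2+\psi(y)^2\|\zeta\|^2 .$$
An update proposed by Rule 1 takes effect only if it does not increase the optimal cost $V_N^*(\mathbf x_t|\mathcal D)$.

### 5.2 Stability

**Theorem 2 (Closed-loop behavior).** Let $\bar e\le\varepsilon_k/2$, and let the initial data be exact. The loop of Section 5.1 has the following properties.

(a) The cost and terminal conditions of [1, Assumption 1] hold for every data set, every proposed update is accepted, and the loop is ISS on $\mathcal X$ with respect to $e_t$.

(b) With deletion rule (O), there are an initial state and initial data for which the trajectory is periodic from $t=1$ on and $|y_t|>\varepsilon_k$ for all $t\ge1$.

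(c) With deletion rule (B) and $M\ge4(1+\sigma^2)^2/(\sigma^2\varepsilon_k^2)$, every trajectory in $\mathcal X$ has $\zeta_t\to0$ exponentially, and
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Ty_t^2\le\bar e^2+\frac{(1+\sigma^2)^2}{\sigma^2M}.$$

*Proof.* (a) The terminal law $u=-\hat f(\zeta^1|\mathcal D)$ lies in $\mathcal U$ by (2). It gives $\hat y^+=0$ and
$$V_{\rm f}(\hat{\mathbf x}^+)=\psi(y)^2\|\zeta\|^2=V_{\rm f}(\mathbf x)-\ell(\mathbf x).$$
Moreover, $\|\mathbf x\|^2\le V_{\rm f}(\mathbf x)\le2\|\mathbf x\|^2$ and $\{V_{\rm f}\le1\}\subset\mathcal X$. These are the required conditions.

For any input sequence, the first two stage costs sum to $V_{\rm f}(\mathbf x)+\hat y_1^2$. The terminal law takes the model to the origin in two steps and keeps it there, at total cost $V_{\rm f}(\mathbf x)$. Hence $V_N^*=V_{\rm f}$ for every data set, and no update is rejected.

The first optimal input is unique and gives $y_{t+1}=e_t$. ISS follows from
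$$\|\mathbf x_1\|\le\|\mathbf x_0\|+|e_0|,\qquad \|\mathbf x_t\|\le|e_{t-1}|+\sqrt R\,|e_{t-2}|/\varepsilon_k\quad(t\ge2).$$

(b) Start with $y_0=\varepsilon_k$, $\zeta_0=(w_0,\dots,w_{R-1})$, and the samples at $w_{-M},\dots,w_{-1}$. Since $w_{t+R}=Uw_t$, induction gives $\psi(y_t)=1$, $\zeta_t=(w_t,\dots,w_{t+R-1})$, and $|y_{t+1}|=|e_t|>\varepsilon_k$.

(c) The bound on $y$ is Proposition 2. That proposition also gives $\sum_{t=1}^T\psi(y_t)^2\le T/2+a$ with $a=(1+\sigma^2)/\varepsilon_k^2$. By the inequality of arithmetic and geometric means,
$$\|\zeta_{T+1}\|^2\le(1/2+a/T)^T\|\zeta_0\|^2\le e^{2a}2^{-T}\|\zeta_0\|^2 .\qquad∎$$

**Remark 4 (Learning sustains the oscillation).** Along the orbit, $|f|\le b=O(M^{-1/4})$ for fixed $k$ and $\sigma$, by (P1). Thus $b<\varepsilon_k$ for large $M$. A controller that keeps the prior mean $\hat f=0$ then has $\psi(y_t)\le b/\varepsilon_k<1$ for $t\ge1$. It drives the initial state of part (b) to the origin.

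## 6 Conclusion

We determined the worst-case memory exponent of an evolving GP that deletes its oldest point, for exact data and the squared exponential kernel on the unit ball. As the tolerance $\varepsilon$ decreases, the exponent of the dimension grows like $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Consequently, no memory polynomial in $d$ and $1/\varepsilon$ suffices. For the general model class of [1], ISS with respect to the prediction error cannot be strengthened to an output bound that vanishes with $M$ uniformly in $d$. For the learning rule itself, deleting the best predicted point gives a dimension-free error bound.

The lower bound is asymptotic in $d$ and its constants are not optimized, so it makes no quantitative statement about the four-regressor reactor in [1]. The closed-loop example uses a state-space plant with a known part. Whether the same exponent holds when the regressors must be the delayed inputs and outputs of a single-output model remains open.

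## Appendix A: Estimates for the Comparison Polynomial

We prove Lemma 3. Put $L=m+1/4$, $[x]=2\sin(\pi x/L)$, and $[j]!=[1]\cdots[j]$. Then $[L-x]=[x]$ and $|q^l-q^{l'}|=|[l-l']|$.

The function $\log(\sin x/x)$ is Lipschitz on $[0,3\pi/4]$. For $a\in\{1/4,3/8,3/4\}$ and $0\le j\le3m/4$, it follows that
$$\prod_{i=1}^j\frac{[i-a]}{[i]}=e^{O(j/m)}\prod_{i=1}^j\Big(1-\frac ai\Big)\asymp g_{1-a}(j)\asymp(j+1)^{-a}. \tag{15}$$

The Gauss binomial theorem gives
$$P(z)=\sum_{j=0}^m(-1)^jB_jz^{m-j},\qquad B_j=\frac{[m]!}{[j]!\,[m-j]!}=\prod_{i=1}^j\frac{[i-3/4]}{[i]}>0 .$$
By (15) and $B_j=B_{m-j}$, we have $B_j\asymp(1+\min\{j,m-j\})^{-3/4}$. Therefore $\sum_j B_j^2\le C_1$ and $\max_{|z|=1}|P|=|P(-1)|=\sum_j B_j\asymp m^{1/4}$. This proves (P1).

With $j=n+1-|l|$ we have $|1+q^l|=[j-3/8]$. Consequently,
$$|P(-1)|=2\prod_{i=1}^n[i-3/8]^2,\qquad [m]!=[n+1]\prod_{i=1}^n[i]\,[i-3/4].$$
By (15), both expressions are comparable to $([n]!)^2n^{-3/4}$. Hence $[m]!\asymp m^{1/4}$.

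Since $|[m+i]|=[i-1/4]$ for $1\le i\le m$, we obtain
$$|P(q^{n+j})|=\prod_{i=j}^{j+m-1}|[i]|=[m]!\prod_{i=1}^{j-1}\frac{[i-1/4]}{[i]}\asymp(m/j)^{1/4}$$
for $1\le j\le3m/4$. This proves (P2).

Finally, for $j=n+1-|l|\le3m/4$,
$$|(1+q^l)P'(q^l)|=[j-3/8]\,[j-1]!\,[m-j]!=\frac{[j-3/8]}{[j]}\,\frac{[m]!}{B_j}\asymp m^{1/4}j^{3/4}.$$
This proves (P3). ∎

## Appendix B: Construction of Admissible Weights

### B.1 A Weight with Full Support

We prove Lemma 2(a). Let $Z=\sum_{x\le K}g_\beta(x)$ and $p(x)=g_\beta(x)/Z$ for $0\le x\le K$. Then $|p|=1$ and $K^\beta\le Z\le(eK)^\beta$. For $r\in\{k+1,2k+2\}$,
$$p^{*r}*g_{1-r\beta}\le Z^{-r}g_1\le K^{-r\beta}.$$
This gives (A3), because $g_0$ is the convolution identity.

With $j=n+1-|l|$ and $H=\min\{j,K+1\}$, we show
$$(p_++p_-)^{*k}(l)\ge c_2K^{-k\beta}H^{k\beta-1}\qquad(|l|\le n) \tag{16}$$
for an absolute $c_2>0$. Since $H\le j$, this implies (A2). We set $c_0=c_2/4$ to leave room for the sparse construction. By symmetry, let $l\ge0$.

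If $j\le K+1$, then $p_+^{*k}(l)=Z^{-k}g_{k\beta}(j-1)$. Now (16) follows from (1) and $3/8\le k\beta<1/2$.

Otherwise $l<(k-1)K$. By (1), $p\ge\beta/(4K)$ on its support. Write $p=p^0+p^1$, where $p^0=\beta/(4K)$ on $\{0,\dots,K\}$, so that $|p^0|\le\beta/2$. Choose $0\le i\le k-3$ with $|l-(k-3-2i)K|\le2K$. Binomial expansion gives
$$(p_++p_-)^{*k}\ge\binom k3(p^0_++p^0_-)^{*3}*(p^1_+)^{*(k-3-i)}*(p^1_-)^{*i}. \tag{17}$$

By (1), the measure $p^{*(k-3)}$ gives $[0,K/2]$ mass at least $(2e)^{-1/2}$. Replacing $p$ by $p^1$ removes mass at most $k\beta/2\le1/4$. The last two factors of (17) therefore put mass at least $1/6$ within distance $5K/2$ of $l$.

Every integer of modulus at most $5K/2$ is a sum of three integers from $[-K,K]$ in at least $K^2/8$ ways. The value of (17) at $l$ is thus at least
$$\binom k3\Big(\frac\beta{4K}\Big)^3\frac{K^2}{48}\ge\frac cK,$$
which proves (16). ∎

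### B.2 A Weight with Small Support

We prove Lemma 2(b), using the following theorem of Kim and Vu [20].

*Let $Y$ be a multilinear polynomial of degree at most $r$, with nonnegative coefficients, in at most $K+1$ independent Bernoulli variables. Let $E'$ be the largest expectation of a partial derivative $\partial_{\mathcal A}Y$ over nonempty sets $\mathcal A$ of variables. Then, for $\lambda>1$,*
$$\Pr\Big(|Y-\mathbb EY|>C_r\lambda^r\sqrt{E'\max\{\mathbb EY,E'\}}\Big)\le C_r e^{-\lambda}(K+1)^{r-1}. \tag{18}$$

Fix $k$ and $\delta$, let $K\to\infty$, and put $\Lambda=K^{\delta/2}$. Suppose $r\le2k+2$, $\mathbb EY\le2W$, and $E'\le C_kW/\Lambda$ for some $W>0$. Then (18) with $\lambda=\log^2K$ gives $|Y-\mathbb EY|=o(W)$. With probability tending to one, this holds simultaneously for any $C_kK$ such polynomials.

For $0\le x\le K$, let $\xi_x$ be independent Bernoulli variables with means $\theta_x$, and define
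$$\theta_x=\min\{1,\Lambda(x+1)^{1/k-1}\},\qquad\nu(x)=p(x)\xi_x/\theta_x .$$
We call $x$ *random* if $\theta_x<1$. Only these indices count as variables in (18). By (1) and $\beta<1/k$,
$$p(x)/\theta_x\le1/(\Lambda Z)\quad\text{for random }x. \tag{19}$$

The expected support size is at most $C_kK^{1/k+\delta/2}$, and $\mathbb E|\nu|=1$. By Markov's inequality, the support bound and (A1) hold together with probability at least $1/2-o(1)$. It remains to show that (A2) and (A3) hold with probability tending to one.

*Condition (A3).* We first claim that
$$\mathbb E\,\nu^{*i}\le(1+C_k/\Lambda)Z^{-i}g_{i\beta}\qquad(0\le i\le2k+2). \tag{20}$$
Expand the convolution over $i$-tuples. In each tuple, group into one block the positions that carry the same random index. All other positions are singletons. Expected weights factor over these blocks.

A singleton has generating function at most $Z^{-1}(1-z)^{-\beta}$, coefficientwise. By (19), a block of size $a\ge2$ has generating function at most
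$$(\Lambda Z)^{1-a}Z^{-1}(1-z^a)^{-\beta}\le\Lambda^{-1}Z^{-a}(1-z)^{-a\beta}.$$
The last inequality follows by comparing the coefficients of $-\log(1-z^a)$ and $-a\log(1-z)$. Summing over the at most $C_k$ partitions proves (20).

Now let $r\in\{k+1,2k+2\}$, and let $Y$ be an entry of $\nu^{*r}*g_{1-r\beta}$, made multilinear using $\xi_x^2=\xi_x$. For $i\le r$, inequality (20) implies
$$\mathbb E\,\nu^{*i}*g_{1-r\beta}\le(1+o(1))Z^{-i}.$$
In particular, $\mathbb EY\le(1+o(1))Z^{-r}$.

In a term of $\partial_{\mathcal A}Y$, some number $a\ge1$ of positions carry indices from $\mathcal A$. These can be arranged in at most $C_k$ ways and have weight at most $(\Lambda Z)^{-a}$. The sum over the other positions has expectation at most $2Z^{-(r-a)}$. Hence $E'\le C_kZ^{-r}/\Lambda$.

By (18), all entries with index in $[0,rK]$ are at most $2Z^{-r}\le2K^{-r\beta}$, with probability tending to one. Beyond $rK$ the entries are nonincreasing. This proves (A3).

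*Condition (A2).* Fix $0\le l\le n$, and let $j,H$ be as in (16). If $H^{1-1/k}\le\Lambda$, then $\nu=p$ on all indices $x<H$. These are the only indices used in the proof of (16), so (A2) holds at $l$. We may therefore assume $H>\Lambda$.

Consider all representations
$$l=\sum_{i=1}^k\pm(K-x_i),\qquad\eta H\le x_i<H,$$
each with weight $\prod_ip(x_i)$. Let $W$ be their total weight. We claim that for a sufficiently small $\eta=\eta(k)\in(0,1/2)$ and large $K$,
$$W\ge\tfrac12c_2K^{-k\beta}H^{k\beta-1}. \tag{21}$$

If $j\le K+1$, then by (1) the restriction $x_i\ge\eta H$ removes from $p_+^{*k}(l)$ at most
$$kZ^{-k}\sum_{x<\eta H}g_\beta(x)\,g_{(k-1)\beta}(H-1-x)\le C_k\eta^\beta K^{-k\beta}H^{k\beta-1}.$$
Otherwise the restriction removes mass $O(\eta^\beta)$ from each of the $k$ elementary factors in (17). Remove it one factor at a time. At each step, another factor is bounded entrywise by $p^0_++p^0_-\le1/K$, and all factors have mass at most one. The total loss is thus at most $C_k\eta^\beta/K$. In both cases (21) follows.

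By (1) and (21), each remaining representation has weight at most $C_kWH^{1-k}$. Define
$$Y=\sum_{\text{representations}}\ \prod_{i=1}^kp(x_i)\prod_{x\in\{x_1,\dots,x_k\}}\frac{\xi_x}{\theta_x},$$
where the last product counts each distinct index once. Then $Y\le(\nu_++\nu_-)^{*k}(l)$ and $\mathbb EY=W$.

A set $\mathcal A$ of $a$ random indices, with $1\le a\le k$, occurs in at most $C_kH^{\max\{k-1-a,0\}}$ representations. Each random index $x<H$ has $1/\theta_x\le H^{1-1/k}/\Lambda$. Therefore
$$\mathbb E\,\partial_{\mathcal A}Y\le C_kWH^{-\min\{a,k-1\}}\big(H^{1-1/k}/\Lambda\big)^a\le C_kW/\Lambda,$$
because $a(1-1/k)\le\min\{a,k-1\}$. By (18), $Y\ge W/2$ for all $l$ simultaneously, with probability tending to one. Together with (21), this is (A2) with $c_0=c_2/4$. ∎
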